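# Limits of Handelman-Based Cost Analysis for Random-Walk Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much precision can be gained by raising the degree in the expected cost analysis of Wang et al. (PLDI 2019), which finds polynomial cost martingales by linear programming. The linear programs come from Handelman's theorem, which is complete on bounded polyhedra, whereas the invariants of a typical loop are unbounded.

We consider loops in which one variable performs a random walk with bounded increments and negative drift, with polynomial costs of either sign and nondeterministic choice among the increments. Under the standard half-line invariant, a second-moment condition makes the hierarchy *collapse*: no degree improves on the upper bound found at an explicit low degree. Without that condition, we determine the limit of the hierarchy at all large inputs, provided the walk can move upward and a nondegeneracy condition holds. The limit is governed by the finitely many complex roots of $\mathbb E e^{sr}=1$ whose modulus is below the Cramér–Lundberg exponent. For a single increment that has a density and can be positive, and for every positive input, either the low degree is exact or the bounds fail to converge to the expected cost under *every* linear invariant.

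The loss can reach the leading term. For a single-server queue with its standard invariant and the same second-moment condition, no degree beats the slope given by Kingman's 1962 bound. On some such queues, polynomial cost martingales beat all of the linear programs by an arbitrarily large factor.

## 1 Introduction

This paper proves lower bounds on the error of a standard algorithm for expected cost analysis. The bounds hold for all template degrees at once. We first recall the algorithm and then state our results.

***Cost martingales.*** Wang, Fu, Goharshady, Chatterjee, Qin and Shi [1] bound the expected cost of a nondeterministic probabilistic program by attaching a polynomial to each label. If the polynomials pay, in expectation, for every step, they form a *polynomial upper cost supermartingale* (PUCS). The reverse inequalities give lower bounds. Both are sound for costs of either sign when updates are bounded and the termination time has an exponential tail.

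***Linear programs.*** The algorithm of [1] fixes a degree and requires each inequality to be witnessed by a nonnegative combination of products of the invariant's linear constraints. This yields a hierarchy of linear programs (LPs). Handelman's theorem [3] supplies such witnesses for strictly positive polynomials on bounded polyhedra, but the algorithm is routinely applied to unbounded ones.

***The question.*** The upper and lower bounds reported in [1] usually leave a gap, and the obvious remedy is to raise the degree. It is well known that Handelman's theorem fails on a half-line: $x^2-2x+2$ is positive but has a negative coefficient. This does not settle whether the remedy works, because the LP chooses which polynomials it has to certify. Indeed, we will see that higher degrees do help for some loops.

***Previous approaches.*** Later work has weakened the hypotheses needed for soundness [6, 7, 8]. The completeness guarantees for Handelman-based synthesis assume bounded sets [4, 5]. We know of no earlier result that identifies the limit of these LPs on an unbounded invariant (see Section 9).

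***Our contribution.*** We study *walk loops*, in which one variable moves by bounded increments of negative mean until it becomes negative. The costs are arbitrary polynomials.

1. *Collapse* (Theorem 6.1). Suppose every increment $r$ satisfies $\mathbb E r^2\ge 2a|\mathbb E r|$, where $x\ge-a$ is the standard invariant at the loop head. Then at every input $x\ge0$, no degree improves on an explicit low-degree upper bound.
2. *The exact limit* (Theorem 6.3). Suppose some increment can be positive and a nondegeneracy condition holds. For the standard invariant and all large inputs, we express the limit of the hierarchy as a finite-dimensional optimization problem. Its variables correspond to the roots of $\mathbb E e^{sr}=1$ that lie in a certain disc and are common to all increments.
3. *All linear invariants* (Theorem 6.4). Suppose there is one increment, which has a density and can be positive. At each positive input, either the low degree is exact, or for every linear invariant both bounds stay a positive distance from the expected cost, uniformly in the degree.
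4. *Leading terms* (Theorem 8.1). For a single-server queue with its standard invariant and the condition in item 1, the best slope over all degrees is Kingman's bound. When the cost counts idle periods, the LPs lose an arbitrarily large factor against PUCSs.

Sections 2–4 give the definitions, examples and main ideas. Sections 5–8 state the results, and the longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Walk Loops

A *walk loop* is a program of the following form in the language of [1].

```
[x ≥ -a]       while x ≥ 0 do
[x ≥ 0]           if ⋆ then      tick(c_1(x)); x := x + r_1
                  else if ⋆ then ...
                  else           tick(c_m(x)); x := x + r_m  fi ... fi
               od;
[-a ≤ x ≤ 0]   tick(f(x))
```

Here $\star$ is nondeterministic choice. The costs $c_1,\dots,c_m,f$ are real polynomials, and $D\ge0$ bounds the degrees of the $c_i$. The sampling variables satisfy
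$$-a\le r_i\le b,\qquad \mu_i:=-\mathbb E r_i>0,$$
where we take $b\ge a>0$. We write $J=[-a,0]$ and drop the index $i$ when $m=1$.

The annotations form the *standard invariant*, in which every label of the body carries $x\ge0$. Updates are bounded, and Azuma's inequality gives an exponential tail for the termination time. The soundness theorems of [1] therefore apply. We write $\mathrm{val}(x)$ for the supremum over schedulers of the expected total cost from input $x$.

***Notation.*** For a function $w$, put
$$\Delta_iw(x)=w(x)-\mathbb E\,w(x+r_i).$$
If $w$ is entire, put $[w]_k=w^{(k)}(0)$. We write $w\succeq w'$ if $[w]_k\ge[w']_k$ for all $k\ge0$. For a polynomial $w$,
$$[\Delta_iw]_k=\mu_i[w]_{k+1}-\sum_{j\ge2}\frac{\mathbb E r_i^j}{j!}\,[w]_{k+j}.\tag{1}$$
So $\Delta_i$ lowers the degree of a nonconstant polynomial by exactly one.

***The walk of branch 1.*** Let $X_t$ be the random walk with increments $r_1$, and let $T=\min\{t:X_t<0\}$. If $w$ is measurable with polynomial growth on $[-a,\infty)$, optional stopping [1, Section 5] gives
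$$w(x)=\mathbb E_x\sum_{t<T}\Delta_1w(X_t)+\mathbb E_x\,w(X_T).\tag{2}$$

### 2.2 The Linear Programs

The algorithm of [1, Section 7] assigns a polynomial of degree at most $d$ to each label, and $0$ to the terminal label. The *slack* of a step is the polynomial before the step, minus the cost of the step, minus the expected polynomial after it. Conditional and nondeterministic labels have one slack per branch. The assignment is a PUCS if each slack is nonnegative on the invariant, intersected with the guard where there is one.

The LP asks for more. Each slack must be a nonnegative combination of products of at most $K$ of the affine functions that define this set. Negated guards are replaced by their closures, as in [1, Appendix E]. If the invariant is a finite union of polyhedra, a representation is required on each. The polynomials themselves need not be nonnegative, since updates are bounded.

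We call a feasible point an *upper solution*. For the standard invariant, let $U_d(x)$ be the infimum of the resulting bounds at input $x$, over all $K$. Let $U_\infty=\inf_dU_d$.

For $m=1$, a *lower solution* is the negative of an upper solution for the costs $-c,-f$. This defines the lower bounds $L_d$ and $L_\infty$. We treat lower bounds only for $m=1$.

**Definition 2.1.** A *certificate* is a polynomial $h$ such that

- (H1) $\Delta_ih\succeq c_i$ for all $i$;
- (H2) $h\ge f$ on $J$.

**Lemma 2.2.** Under the standard invariant, the loop-head polynomial of every upper solution is a certificate. Conversely, if $h$ is a certificate and $\varepsilon>0$, then $h+\varepsilon$ is the loop-head polynomial of an upper solution of degree at most $\max(\deg h,D,\deg f)$.

*Proof.* Products of $x$ and $x+a$ have nonnegative coefficients. Adding the slacks from the loop head through branch $i$ gives (H1). Adding the two slacks on the way out gives (H2).

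Conversely, put $h+\varepsilon$ at the head and at the nondeterministic labels. Choose the polynomials at ticks and assignments so that their slacks vanish. The only slacks that can be nonzero are $\Delta_ih-c_i\succeq0$ and $h+\varepsilon-f$. The latter is strictly positive on $J$, so (F1) below applies. ∎

**Remark 2.3.** The first half of the lemma also covers the following loops with auxiliary variables. The guard is $x\ge0$, the head invariant is $x\ge-a$, and there is no final tick. The body consists of probabilistic branches, ticks and affine assignments, and its invariants are inductive polyhedra. One iteration has expected cost $c(x)$ and adds a sample of $r$ to $x$.

Indeed, the exit constraint forces the head polynomial to depend on $x$ alone. Pull a constraint of a body invariant back to the head along a path with fixed samples. The result is affine and nonnegative on the half-space $x\ge0$, so it is a nonnegative combination of $1$ and $x$. Summing and averaging the slacks gives (H1).

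**Definition 2.4 (Base polynomial).** The *base polynomial* $p$ has degree at most $D+1$ and satisfies $p(0)=0$. For $k=D,\dots,0$ in turn, $[p]_{k+1}$ is the least number such that $[\Delta_ip]_k\ge[c_i]_k$ for all $i$. This is well defined by (1). Let $i(k)$ be a branch for which equality holds, and put $i(k)=1$ for $k>D$.

For $m=1$ we have $\Delta p=c$. In general $p+\max_J(f-p)$ is a certificate, so its bound is available at degree
$$d_0=\max(D+1,\deg f).$$
Moreover, every certificate $h$ satisfies
$$[\Delta_{i(k)}(h-p)]_k\ge0\quad\text{for all }k\ge0.\tag{3}$$

### 2.3 Classical Results

We use four known facts.

- **(F1)** (Handelman [3].) A polynomial that is strictly positive on $[u,v]$, with $u<v$, is a nonnegative combination of products of $x-u$ and $v-x$.
- **(F2)** (Pólya [12].) If a polynomial $g$ is strictly positive on $[0,\infty)$, then $(1+x)^Ng\succeq0$ for all large $N$.
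- **(F3)** (Pringsheim; see [13].) If a real power series has eventually nonnegative coefficients and radius of convergence $R\in(0,\infty)$, then $R$ is a singular point.
- **(F4)** (Weighted approximation; see [14].) If $H$ is bounded and continuous on $[-a,\infty)$ and $\theta,\varepsilon>0$, then some polynomial $w$ satisfies $|w(x)-H(x)|\le\varepsilon e^{\theta x}$ for all $x\ge-a$.

## 3 Motivating Examples

### 3.1 Pollutant Disposal

This benchmark of [1] runs while $n\ge10$. An iteration adds to $n$ a uniform sample from $\{2,\dots,8\}$ and subtracts a uniform sample from $\{1,\dots,10\}$. Its expected cost is $27.6-0.2n$. The reported upper and lower bounds are
$$-0.2n^2+50.2n\qquad\text{and}\qquad-0.2n^2+50.2n-482.$$
At $n=50$ they are $2010$ and $1528$. We will see that, with the head invariant $n\ge0$, no degree improves either bound.

### 3.2 A Biased Walk

Let $r=1$ with probability $q\in(0,\frac12)$ and $r=-1$ otherwise. Take $a=1$, $c=1$ and $f=0$, and allow real inputs. Degree one gives the upper bound $(x+1)/(1-2q)$. We will see that higher degrees improve it at arbitrarily large inputs exactly when
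$$q<\frac1{1+e^{2\pi}}\approx0.00186.$$

### 3.3 A Single-Server Queue

The next program follows the waiting time $x$ of $n$ successive customers. The sample $r$ is a service time minus an interarrival time, with $-a\le r\le b$ and $\mu=-\mathbb Er>0$.

```
[n ≥ 0, x ≥ 0]    while n ≥ 1 do
                     n := n - 1;  tick(α * x);  x := x + r;
[n ≥ 0, x ≥ -a]      if x ≤ 0 then tick(β); x := 0 fi
                  od
```

Waiting costs $\alpha\ge0$ per unit, and each idle period costs $\beta\ge0$. The standard invariant is obtained by propagating the two annotations through the guards and assignments. The reset $x:=0$ is a bounded update because it occurs only for $x\in J$.

Here the main quantity of interest is the slope of the bound in $n$. Kingman [10] bounded the stationary mean waiting time by $\mathrm{Var}(r)/(2\mu)$.

## 4 Main Ideas and Novelty

### 4.1 Mathematical Foundations

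Suppose $m=1$ and $r$ can be positive. Let $\gamma$ be the positive root of $\mathbb Ee^{sr}=1$. Up to an additive constant, a certificate is determined by its slack $\Delta h-c$, which is a nonnegative combination of the monomials $x^k/k!$.

Each monomial has a price. By (2), it raises the bound by its expected sum along the walk. Rare high excursions make this sum at least of order $\gamma^{-k}$.

Each monomial also has a benefit. It changes the shape of $h$ on $J$, which may let $h$ follow $f$ more closely. A simple nonzero root $\rho$ of $\mathbb Ee^{sr}=1$ contributes a term of order $|\rho|^{-k}$, with shape $e^{\rho x}$, to this change.

As $k$ grows, the benefit outweighs the price precisely for $|\rho|<\gamma$. This disc contains finitely many roots, so unbounded degree provides only finitely many useful degrees of freedom.

### 4.2 Novelty

Our lower bounds are uniform in both parameters $d$ and $K$. Theorems 6.1, 6.3 and 8.1(a) come with matching constructions, so they give the exact limit of the algorithm. Theorem 6.4 covers all linear invariants. The analytic tools are classical, and what is new is their use to solve this hierarchy.

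### 4.3 Limitations

1. The results concern the LPs of Section 2.2. They do not cover sum-of-squares certificates or piecewise templates.
2. For one walk loop with $m=1$, the gap is at most an additive constant. The leading-order loss is proved for the queue, and it concerns the slope of a symbolic bound.
3. The gap in Theorem 6.4 depends on the invariant. Corollary 7.2 shows that this is unavoidable.

## 5 Polynomials with Nonnegative Slack

The first lemma uses the *second-moment condition*
$$\mathbb Er_i^2\ge2a\mu_i\quad\text{for all }i.\tag{SM}$$
It holds whenever the drift is small enough compared with the noise.

**Lemma 5.1.** Assume (SM). Let $w$ be a polynomial such that for each $k\ge0$ there is an $i$ with $[\Delta_iw]_k\ge0$. Then $w^{(k)}(-a)\ge0$ for all $k\ge1$. In particular, on $[-a,\infty)$ the polynomial $w$ is convex, and it is either constant or strictly increasing.

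*Proof.* Put $Z_i=a+r_i\ge0$. Condition (SM) says that $\mathbb EZ_i^2\ge a^2$. By Jensen's inequality, $\mathbb EZ_i^j\ge a^j$ for all $j\ge2$. Expanding $w^{(k)}$ at $-a$ gives
$$[\Delta_iw]_k=\mu_i\,w^{(k+1)}(-a)-\sum_{j\ge2}\frac{\mathbb EZ_i^j-a^j}{j!}\,w^{(k+j)}(-a).$$
The claim follows by downward induction on $k$. ∎

***Characteristic roots.*** The rest of this section does not assume (SM). Let $\varphi_i(s)=\mathbb Ee^{sr_i}$. This function is entire, and it is strictly convex on $\mathbb R$.

If $\mathbb P(r_i>0)>0$, then $1-\varphi_i$ has exactly two real zeros, both simple. They are $0$ and the *Cramér–Lundberg exponent* $\gamma_i>0$. Otherwise put $\gamma_i=\infty$. In both cases $\varphi_i<1$ on $(0,\gamma_i)$. Number the branches so that $\gamma:=\gamma_1=\min_i\gamma_i$, and assume for the rest of this section that $\gamma<\infty$.

Let $W$ be the real span of the real and imaginary parts of the functions $x^je^{\rho x}$, where $\rho$ is a zero of $1-\varphi_1$ of some order $n$, and
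$$|\rho|<\gamma,\ \ 0\le j<n,\qquad\text{or}\qquad|\rho|=\gamma,\ \ 0\le j<n-1.$$
The space $W$ is finite-dimensional and translation invariant. Every nonzero $\rho$ that occurs in it is nonreal. The polynomials in $W$ are exactly the constants.

Let $A_k$ be the unique polynomial with $\Delta_1A_k=x^k/k!$ and $A_k(0)=0$.

**Lemma 5.2 (Shape).** There is a constant $C$ such that, for every $k\ge0$, we can write $A_k=v_k+R_k$ with $v_k\in W$ and
$$|R_k(z)|\le C\gamma^{-k}e^{2\gamma|z|}\quad\text{for all }z\in\mathbb C.$$

*Proof.* The function $G(s,z)=(e^{sz}-1)/(1-\varphi_1(s))$ is holomorphic near $s=0$, and its Taylor coefficients in $s$ are polynomials in $z$. It vanishes at $z=0$ and satisfies $\Delta_1G(s,\cdot)=e^{sz}$. Hence $G=\sum_kA_k(z)s^k$.

Choose $\gamma'\in(\gamma,2\gamma)$ such that $1-\varphi_1$ has no zeros in $\gamma<|s|\le\gamma'$. The residue theorem gives
$$A_k(z)=\frac1{2\pi\mathrm i}\oint_{|s|=\gamma'}\frac{G(s,z)}{s^{k+1}}\,ds-\sum_{0<|\rho|\le\gamma}\operatorname{Res}_{s=\rho}\frac{G(s,z)}{s^{k+1}}.$$
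The integral satisfies the required bound.

At a zero of order $n$, the residue is a combination of $1$ and the functions $z^je^{\rho z}$ with $j<n$. The coefficient of $z^{n-1}e^{\rho z}$ is a fixed multiple of $\rho^{-k-1}$. When $|\rho|=\gamma$, this term satisfies the required bound, and we put it into $R_k$ together with the integral. The remaining terms are symmetric under conjugation and sum to an element of $W$. ∎

**Lemma 5.3 (Price).** Let $x>0$ and $S=\max_{t<T}X_t$, and let $\xi$ be exponentially distributed with rate $\gamma$. For every nonnegative nondecreasing $\Psi$ on $[0,\infty)$,
$$\mathbb E_x\Psi(S)\ge\kappa(x)\,\mathbb E\Psi(x+\xi),\qquad\kappa(x):=(1-e^{-\gamma x})e^{-\gamma b}.$$

*Proof.* This is the usual Lundberg argument [15]. For $z>0$, stop the martingale $e^{\gamma X_t}$ when the walk leaves $[0,x+z)$. The stopped martingale is bounded, so
$$e^{\gamma x}\le1+e^{\gamma(x+z+b)}\,\mathbb P_x(S\ge x+z).$$
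Since also $S\ge x$, we get $\mathbb P_x(S\ge y)\ge\kappa(x)\,\mathbb P(x+\xi\ge y)$ for all $y$. Now integrate over the level sets of $\Psi$. ∎

**Lemma 5.4 (Oscillation).** If $v\in W$ and $[\Delta_iv]_k\ge0$ for all large $k$, then $\Delta_iv=0$.

*Proof.* The function $\Delta_iv$ is a combination of functions $x^je^{\rho x}$ with $\rho$ nonreal, and
$$\sum_k[x^je^{\rho x}]_k\,z^k=\frac{j!\,z^j}{(1-\rho z)^{j+1}}.$$
So $\sum_k[\Delta_iv]_kz^k$ is a rational function that vanishes at infinity and has no real pole. If it were nonzero, it would have a pole and hence a finite radius of convergence. This contradicts (F3). ∎

## 6 Limits of the Hierarchy

### 6.1 Collapse at Every Input

**Theorem 6.1 (Collapse).** Consider a walk loop that satisfies (SM), with the standard invariant. For all $x\ge0$,
$$U_\infty(x)=U_{d_0}(x)=p(x)+\max_J(f-p).$$
If $m=1$, then also $L_\infty(x)=L_{d_0}(x)=p(x)+\min_J(f-p)$.

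*Proof.* Let $h$ be a certificate. By (3) and Lemma 5.1, $h-p$ is nondecreasing on $[-a,\infty)$. So for $x\ge0$ and $y\in J$,
$$h(x)-p(x)\ge h(y)-p(y)\ge f(y)-p(y).$$
The certificate $p+\max_J(f-p)$ attains the resulting bound. Lemma 2.2 gives the first claim, and negating the costs gives the second. ∎

**Remark 6.2.** The constant $2$ in (SM) cannot be replaced by a number below $1$. Take $m=1$, $c=1$, $f=0$, and suppose $\mathbb Er^2<a\mu$. The polynomial $A(x)=x^2/(2\mu)+x\,\mathbb Er^2/(2\mu^2)$ satisfies $\Delta A=x$ and $A(-a)>0$. For small $t>0$, the polynomial
$$(x+a)/\mu+t\,\big(A(x)-A(-a)\big)$$
vanishes at $-a$ and increases on $J$, so it is a certificate. At $x=0$ it beats the linear bound $a/\mu$.

### 6.2 The Exact Limit

Let $V$ be the real span of the real and imaginary parts of the functions $x^je^{\rho x}$ such that $|\rho|<\gamma$ and $\rho$ is a zero of order greater than $j$ of *every* $1-\varphi_i$. When $\gamma<\infty$, this is a finite-dimensional space that contains the constants.

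**Theorem 6.3 (Exact limit).** Consider a walk loop with the standard invariant. Assume that $\gamma<\infty$ and that $1-\varphi_1$ has no multiple zero on the circle $|s|=\gamma$. Then there is an $x_1$, depending only on $a$, $D$ and the laws of the $r_i$, such that for all $x\ge x_1$,
$$U_\infty(x)=p(x)+\inf\{v(x):v\in V,\ v\ge f-p\text{ on }J\}.\tag{4}$$
The inequality $\le$ holds for every $x\ge0$.

In particular, if the functions $1-\varphi_i$ have no common zero in $0<|s|<\gamma$, then $U_\infty(x)=U_{d_0}(x)$ for all $x\ge x_1$.

*Proof sketch.* For $\ge$, Lemmas 5.2 and 5.4 write the high-degree part of a certificate as an element of $V$ plus an error. By Lemma 5.3, at a large input the error costs more than it saves. For $\le$, we replace each $e^{sx}$ by $(1+sx/N)^N$. We then restore (H1) by adding a small multiple of $(1+\theta x/N)^N$, where $\theta<\gamma$ exceeds the moduli of the roots in $V$. The full proof is in Appendix A. ∎

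### 6.3 Arbitrary Linear Invariants

Let $m=1$. By (2),
$$\mathrm{val}(x)=p(x)+\mathbb E_x(f-p)(X_T).$$
If $f-p$ is constant, degree $d_0$ is therefore exact. Otherwise one might try a better invariant. As in [1], a linear invariant may assign to each label any finite union of polyhedra, here intervals, that contains the reachable values.

**Theorem 6.4 (No linear invariant suffices).** Let $m=1$ and $x_0>0$. Assume that $r$ has a density, that $\mathbb P(r>0)>0$, and that $f-p$ is not constant. Then there is an $\eta>0$, depending only on the loop and $x_0$, with the following property.

Take any linear invariant for the input $x_0$, and let $B\ge x_0$ be an upper bound on the finite endpoints of its intervals. For all $d$ and $K$, the head polynomials $h^+$ of upper solutions and $h^-$ of lower solutions satisfy
$$h^+(x_0)\ge\mathrm{val}(x_0)+\eta e^{-3\gamma B},\qquad h^-(x_0)\le\mathrm{val}(x_0)-\eta e^{-3\gamma B}.$$

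*Proof sketch.* The invariant must contain a half-line, so the slack of one iteration has nonnegative coefficients in $x-B$. A nearly exact bound forces these coefficients to be small. By Lemma 5.2, $f-p$ is then close to $W$ under the exit distribution. But $W$ is finite-dimensional and contains no nonconstant polynomial. The full proof is in Appendix B. ∎

## 7 Algorithmic Consequences

The gap in Theorem 6.4 is caused by the LP encoding and not by the use of polynomials. To show this we record a consequence of classical approximation theory, proved in Appendix C.

**Proposition 7.1.** Let $m=1$ and let $r$ have a density. Let $Y\ge-a$ be a bounded random variable with $\mathbb P(Y=0)=0$. For every $\varepsilon>0$ there is a polynomial $h$ with positive leading coefficient such that
$$\Delta h>c\ \text{ on }[0,\infty),\qquad h>f\ \text{ on }J,\qquad\mathbb Eh(Y)\le\mathbb E\,\mathrm{val}(Y)+\varepsilon.$$

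**Corollary 7.2.** Let $m=1$, let $r$ have a density, and let $x_0>0$. Each of the following gives upper bounds arbitrarily close to $\mathrm{val}(x_0)$:

1. PUCSs for the standard invariant;
2. the LPs in which slacks on $[0,\infty)$ are multiplied by $(1+x)^N$ before being represented, as $d,K,N$ vary;
3. the original LPs with the head invariant $[-a,B]\cup[B,\infty)$, as $d,K,B$ vary.

*Proof.* Take $h$ from Proposition 7.1 with $Y=x_0$, and choose the other polynomials so that only the slacks at the loop head are nonzero. They are $g=\Delta h-c$ and $h-f$, which gives item 1. The slack $h-f$ has a representation by (F1), and (F2) then gives item 2. For large $B$, all derivatives of $g$ at $B$ are nonnegative. Together with (F1) on $[0,B]$, this gives item 3. ∎

Item 2 is still a linear program for each choice of the parameters, so one multiplier removes the obstruction for these loops.

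## 8 Results on the Examples

***Pollutant disposal.*** Put $x=n-10$, so that the invariant $n\ge0$ corresponds to $a=10$. We have $\mu=0.5$ and $\mathbb Er^2=12.5\ge10$, so (SM) holds. Up to a constant, $p=-0.2n^2+50.2n$, which ranges over $[0,482]$ for $0\le n\le10$. By Theorem 6.1 and Remark 2.3, the two bounds reported in [1] are optimal over all degrees for this invariant.

***The biased walk.*** Here $\mu=1-2q$, $p=x/\mu$ and $\gamma=\ln\frac{1-q}q$. The zeros of $1-\varphi$ are $2\pi\mathrm ik$ and $\gamma+2\pi\mathrm ik$ for $k\in\mathbb Z$, and all are simple. So $V$ consists of the trigonometric polynomials of period $1$ and degree less than $\gamma/(2\pi)$.

If $q\ge1/(1+e^{2\pi})$, then $V$ contains only constants, and $U_\infty(x)=(x+1)/\mu$ for large $x$. Otherwise $V$ contains
$$v(y)=\big(1-\pi^{-1}\sin^2\pi y\big)/\mu.$$
Since $\sin^2\pi y\le\pi(1+y)$ on $J$, we have $v\ge-y/\mu$ there. Theorem 6.3 then gives $U_\infty(x)<(x+1)/\mu$ at every non-integer $x>0$.

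***The queue.*** Every busy period incurs the error of a walk loop, so the errors add up to a change of slope.

**Theorem 8.1.** Consider the queue of Section 3.3 with its standard invariant.

(a) Assume (SM). The head polynomial $h$ of every upper solution, of any degree, satisfies
$$\lim_{n\to\infty}\frac{h(n,x)}n\ \ge\ \lambda^*:=\beta+\alpha\,\frac{\mathrm{Var}(r)}{2\mu}\qquad\text{for all }x\ge0,$$
where the limit may be $+\infty$. Upper solutions of degree two achieve every slope greater than $\lambda^*$.

(b) Let $\alpha=0$, $\beta=1$ and $a=1$, and let $r$ be uniform on $[-1,1-2\mu]$ with $0<\mu\le1/8$. Then every upper solution has slope at least $1$, while some PUCS for the same invariant has slope $4\mu$.

*Proof sketch.* Lemma 5.1 shows that a solution of finite slope has the form $\lambda n+G(x)$ at the conditional, with $G-\alpha x^2/(2\mu)$ convex. Jensen's inequality then gives $\lambda\ge\lambda^*$. The PUCS in (b) comes from Proposition 7.1, applied to one busy period. The full proof is in Appendix D. ∎

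For $\alpha=1$ and $\beta=0$, the limit in (a) is exactly Kingman's bound. In (b), slope $1$ is the trivial bound of one idle period per customer. It exceeds the PUCS slope by the factor $1/(4\mu)$, which is unbounded as $\mu\to0$.

## 9 Related Work

***Cost analysis.*** The closest work is [1], whose algorithm we analyze. It followed the potential method of Ngo, Carbonneaux and Hoffmann [2]. Hark et al. [6], Wang, Hoffmann and Reps [7], and Schreuder et al. [8] give further conditions under which martingale bounds are sound. Our results concern the precision of the synthesis step.

***Positivity certificates.*** Chatterjee, Fu and Goharshady [4] applied Handelman's theorem to probabilistic termination, and PolyQEnt [5] implements the reduction as a general tool. Their completeness statements for this reduction require bounded sets. Multipliers of Pólya type are an established device for optimization on the orthant [20], and Corollary 7.2 borrows it.

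***Random walks.*** Characteristic roots and the Lundberg estimate are classical [15]. Giesl, Giesl and Hark [9] compute exact expected runtimes of integer walk programs from the roots that, in our notation, satisfy $\operatorname{Re}\rho\le0$. In Theorem 6.3 the LPs can use only the roots in a disc. Lemma 5.2 is the standard expansion of the coefficients of a meromorphic function [13], and replacing $e^{sx}$ by $(1+sx/N)^N$ is the classical construction of Jensen polynomials.

***Moment methods.*** Polynomial potentials and LPs were used for queueing networks in [16] and for exit times in [17]. Lasserre and Prieto-Rumeau [18] compare linear and semidefinite moment relaxations. Henrion, Junca and Velasco [19] prove convergence of semidefinite relaxations for exit from bounded domains. Bertsimas and Natarajan [11] recover Kingman's bound as a special case of a semidefinite approach. The derivation of that bound from a quadratic potential is classical. The new part of Theorem 8.1(a) is that no higher-degree LP improves it.

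## 10 Conclusion

Raising the degree has limited power in Handelman-based analysis of walk loops. With the standard invariant, it gains nothing under the second-moment condition. In the setting of Theorem 6.3, it gains exactly the modes of the common characteristic roots in a disc. It remains to find the limit at small inputs when (SM) fails, and to treat guards that involve several independently moving variables.

## A Proof of Theorem 6.3

For a polynomial $Q$,
$$\Delta_i(Qe^{\rho x})=e^{\rho x}\sum_{l\ge0}\frac{(1-\varphi_i)^{(l)}(\rho)}{l!}\,Q^{(l)}.$$
For $Q\ne0$, this vanishes exactly when $\rho$ is a zero of $1-\varphi_i$ of order greater than $\deg Q$. By hypothesis, the zeros on $|s|=\gamma$ contribute nothing to $W$. Hence
$$V=\{v\in W:\Delta_iv=0\text{ for all }i\}.$$

If $0<\operatorname{Re}\rho<\gamma$, then $|\varphi_1(\rho)|\le\varphi_1(\operatorname{Re}\rho)<1$. So every $\rho$ that occurs in $V$ has $\operatorname{Re}\rho\le0$, and the elements of $V$ have polynomial growth on $[-a,\infty)$.

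### A.1 No Certificate Beats (4)

Below, $C$ denotes positive constants that depend only on $a$, $D$, the laws of the $r_i$, and the tuple $(i(0),\dots,i(D))$. There are finitely many such tuples, so the last dependence can be removed by taking a maximum.

Let $h$ be a certificate and put $w=h-p$. The polynomials $\Delta_ip$ and $c_i$ have degree at most $D$, so
$$[\Delta_iw]_k\ge0\quad\text{for all }i\text{ and all }k>D.$$
For $k>D$ put $t_k=[\Delta_1w]_k\ge0$. Define
$$u=\sum_{k>D}t_kA_k,\qquad\ell=w-u,\qquad\tau=\sum_{k>D}t_k\gamma^{-k}.$$
The sums are finite. Since $\Delta_1\ell$ has degree at most $D$, the polynomial $\ell$ has degree at most $D+1$. Therefore $[\Delta_iu]_k=[\Delta_iw]_k\ge0$ for all $i$ and all $k>D$.

***Step 1: $u$ is within $O(\tau)$ of $V$.*** By Lemma 5.2, $u=v'+R'$ with $v'\in W$ and $|R'(z)|\le C\tau e^{2\gamma|z|}$. Cauchy's estimates on discs of radius $1$ centered in $[-b,b]$ give $|[\Delta_iR']_k|\le C\,k!\,\tau$. Hence
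$$[\Delta_iv']_k\ge-C\,k!\,\tau\quad\text{for all }i\text{ and all }k>D.\tag{5}$$

Fix a complement $W'$ of $V$ in $W$, and a norm on $W'$. By Lemma 5.4, every unit vector $v''\in W'$ has $[\Delta_iv'']_k<0$ for some $i$ and some $k>D$. The unit sphere is compact, so there are $k_0>D$ and $\delta>0$ such that
$$\max_{i,\ D<k\le k_0}\big(-[\Delta_iv'']_k\big)\ge\delta\|v''\|\quad\text{for all }v''\in W'.$$
Write $v'=v+v''$ with $v\in V$ and $v''\in W'$. Since $\Delta_iv=0$, (5) gives $\|v''\|\le C\tau$. So $R:=u-v=R'+v''$ satisfies
$$|R|\le C\tau\ \text{ on }J,\qquad|[\Delta_iR]_k|\le C\tau\ \text{ for all }i\text{ and all }k\le D.\tag{6}$$
We now have $w=v+\ell+R$.

***Step 2: the part $\ell$ saves at most $O(\tau x^{D+1})$.*** For $k\le D$ put $\sigma_k=[\Delta_{i(k)}\ell]_k$. By (3) and (6), $\sigma_k\ge-C\tau$.

By (1), the map $\ell\mapsto(\ell(0),\sigma_0,\dots,\sigma_D)$ is a triangular linear bijection with positive diagonal on polynomials of degree at most $D+1$. Hence
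$$\ell=\ell(0)+\sum_{k\le D}\sigma_kQ_k,$$
where $Q_k$ is a fixed polynomial of degree $k+1$ with positive leading coefficient. For all large $x$ and all $y\in J$, we have $0\le Q_k(x)-Q_k(y)\le Cx^{D+1}$. Thus
$$\ell(x)-\ell(y)\ge-C\tau x^{D+1}.\tag{7}$$

***Step 3: the part $R$ costs $\Omega(\tau x^{D+2})$.*** We have $\Delta_1R=g$, where $g(x)=\sum_{k>D}t_kx^k/k!$. This polynomial is nonnegative and nondecreasing on $[0,\infty)$.

After reaching its maximum $S$, the walk descends by at most $a$ per step. Therefore
$$\sum_{t<T}g(X_t)\ge\sum_{0\le j\le S/a}g(S-ja)\ge\frac1a\int_0^Sg=\frac1a\sum_{k>D}t_k\frac{S^{k+1}}{(k+1)!}.$$
For $x\ge1$ and $n\ge D+2$, Lemma 5.3 gives
$$\frac{\mathbb E_xS^n}{n!}\ge\kappa(1)\,\gamma^{-n}\sum_{j\le n}\frac{(\gamma x)^j}{j!}\ge\kappa(1)\,\gamma^{-n}\frac{(\gamma x)^{D+2}}{(D+2)!}.$$
Apply (2) to $R$, which has polynomial growth, and use (6). For all $y\in J$ we obtain
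$$R(x)-R(y)\ge\tau\big(x^{D+2}/C-C\big).\tag{8}$$

***Step 4: conclusion.*** Adding (7) and (8) gives an $x_1$, independent of $h$, such that
$$(w-v)(x)\ge(w-v)(y)\quad\text{for all }x\ge x_1\text{ and }y\in J.$$
Fix $x\ge x_1$, and let $v^*$ be $v$ plus the constant $(w-v)(x)$. Then $v^*\in V$, and $v^*\ge w\ge f-p$ on $J$. Also $h(x)=p(x)+v^*(x)$. With Lemma 2.2, this proves $\ge$ in (4).

### A.2 Certificates Approach (4)

Put $P_{N,s}(x)=(1+sx/N)^N$ and fix a branch $i$. For $k\ge N$ we have $[\Delta_iP_{N,s}]_k=0$. For $k<N$,
$$[\Delta_iP_{N,s}]_k=\pi_{N,k}\,s^k\,\psi_{N,k}(s),\tag{9}$$
where
$$\pi_{N,k}=\frac{N!}{(N-k)!\,N^k},\qquad\psi_{N,k}(s)=1-\mathbb E(1+sr_i/N)^{N-k}.$$

Let $\theta>0$ satisfy $\varphi_i(\theta)<1$, and let $N>\theta a$. Then $0\le1+\theta r_i/N\le e^{\theta r_i/N}$. By convexity of $\varphi_i$,
$$\psi_{N,k}(\theta)\ge1-\varphi_i\big((1-k/N)\theta\big)\ge(1-k/N)\big(1-\varphi_i(\theta)\big).\tag{10}$$
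For complex $s$, the inequality $|(1+z)^n-1|\le e^{n|z|}-1$ gives
$$|\psi_{N,k}(s)|\le e^{(1-k/N)|s|b}-1\le(1-k/N)\big(e^{|s|b}-1\big).\tag{11}$$

Now let $v\in V$ satisfy $v\ge f-p$ on $J$. Choose $0<\theta_0<\theta<\gamma$ such that every $\rho$ occurring in $V$ has $|\rho|<\theta_0$. Then $\varphi_i(\theta)<1$ for all $i$.

In the complex expansion of $v$, replace each $x^je^{\rho x}$ by $j!/(s-\rho)^{j+1}$. This gives a rational function $\Phi$ such that
$$v(x)=\frac1{2\pi\mathrm i}\oint_{|s|=\theta_0}\Phi(s)e^{sx}\,ds.$$
By the definition of $V$, each product $\Phi\cdot(1-\varphi_i)$ is entire.

Define $v_N$ by the same integral with $P_{N,s}(x)$ in place of $e^{sx}$. Since $\Phi(\bar s)=\overline{\Phi(s)}$, this is a real polynomial, and $v_N\to v$ locally uniformly. For $k<N$, (9) gives
$$\frac{|[\Delta_iv_N]_k|}{[\Delta_iP_{N,\theta}]_k}=\frac1{2\pi\,\theta^k\,\psi_{N,k}(\theta)}\left|\oint_{|s|=\theta_0}\Phi(s)\,s^k\,\psi_{N,k}(s)\,ds\right|.$$
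By (10) and (11), this ratio is at most $C_v(\theta_0/\theta)^k$, with $C_v$ independent of $N$ and $k$. For fixed $k$, we have $\psi_{N,k}\to1-\varphi_i$ locally uniformly, so the ratio tends to $0$ by Cauchy's theorem. Together, these two facts show that the supremum of the ratio over $k<N$ tends to $0$.

Fix $\varepsilon>0$. For large $N$ we therefore have $\Delta_i(v_N+\varepsilon P_{N,\theta})\succeq0$ for all $i$. So
$$h_N=p+v_N+\varepsilon P_{N,\theta}$$
satisfies (H1). It converges locally uniformly to $p+v+\varepsilon e^{\theta x}$, which is strictly greater than $f$ on $J$. Hence $h_N$ is a certificate for large $N$. By Lemma 2.2,
$$U_\infty(x)\le p(x)+v(x)+\varepsilon e^{\theta x}\quad\text{for all }x\ge0.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## B Proof of Theorem 6.4

Negating the costs exchanges upper and lower solutions, so it suffices to treat an upper solution. Let $h$ be its head polynomial, and put $g=\Delta h-c$. Then $g$ is the sum of the slacks at the head, the tick and the assignment.

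Since $\mathbb P(r>0)>0$, arbitrarily large values are reachable at each of these three labels. So each of their invariants has a piece that contains $(B,\infty)$. The affine functions defining that piece, and the guard $x$, are nonnegative combinations of $1$ and $x-B$. Hence
$$g(x)=\sum_kt_k\frac{(x-B)^k}{k!}\quad\text{with all }t_k\ge0.$$
Put $\tau=\sum_kt_k\gamma^{-k}$.

Slacks are nonnegative at reachable configurations. So, almost surely, $g(X_t)\ge0$ for $t<T$ and $h(X_T)\ge f(X_T)$. By (2), the error $\delta=h(x_0)-\mathrm{val}(x_0)$ is a sum of two nonnegative terms:
$$\delta=\mathbb E_{x_0}\sum_{t<T}g(X_t)+\mathbb E_{x_0}(h-f)(X_T).\tag{12}$$
Apply Lemma 5.3 with $\Psi=g\cdot\mathbf 1_{[B,\infty)}$. Since $B\ge x_0$ and $\xi$ is memoryless,
$$\delta\ge\mathbb E_{x_0}\Psi(S)\ge\kappa(x_0)\,e^{-\gamma(B-x_0)}\,\tau.\tag{13}$$

The polynomial $h-p-\sum_kt_kA_k(x-B)$ is annihilated by $\Delta$, so it is constant. The space $W$ is translation invariant and contains the constants. By Lemma 5.2 and (13), there is therefore a $v\in W$ such that
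$$|h-p-v|\le C\tau e^{2\gamma(B+a)}\le C'e^{3\gamma B}\delta\quad\text{on }J.$$
Here $C'$ depends only on the loop and $x_0$.

Let $\nu$ be the law of $X_T$. By (12), $\|h-f\|_{L^1(\nu)}\le\delta$. Thus
$$\|f-p-v\|_{L^1(\nu)}\le(1+C')\,e^{3\gamma B}\,\delta.\tag{14}$$

Since $r$ has a density and $T\ge1$, the measure $\nu$ has no atoms. An entire function that vanishes $\nu$-almost everywhere has uncountably many zeros, so it vanishes identically. The nonconstant polynomial $f-p$ is not in $W$. It is therefore not in the image of $W$ in $L^1(\nu)$ either.

That image is finite-dimensional, hence closed. So the left side of (14) is at least some $\eta_0>0$ that depends only on the loop and $x_0$. Take $\eta=\eta_0/(1+C')$. ∎

## C Proof of Proposition 7.1

Put $F=f-p$ and $M=\max_J|F|$. For $x\ge-a$ let $H(x)=\mathbb E_xF(X_T)$. Then $\mathrm{val}=p+H$ and $|H|\le M$. On $[-a,0)$ we have $H=F$. On $[0,\infty)$ we have $H(x)=\mathbb EH(x+r)$, so the restriction of $H$ to $[0,\infty)$ is continuous because $r$ has a density.

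***Removing the jump at $0$.*** Let $\chi(x)=\max(0,1-|x|/\zeta)$ and $\tilde H=(1-\chi)H+\chi M$. This function is bounded and continuous on $[-a,\infty)$. It satisfies $\tilde H\ge F$ on $J$ and
$$H\le\tilde H\le H+2M\,\mathbf 1_{(-\zeta,\zeta)}.$$
As $\zeta\to0$, both $\sup_z\mathbb P(|r-z|<\zeta)$ and $\mathbb P(|Y|<\zeta)$ tend to $0$. So for small $\zeta$,
$$\Delta\tilde H\ge-\varepsilon\ \text{ on }[0,\infty),\qquad\mathbb E\tilde H(Y)\le\mathbb EH(Y)+\varepsilon.$$

***Passing to a polynomial.*** Fix $\theta>0$, independent of $\varepsilon$, with $\varphi(\theta)<1$. By (F4) there is a polynomial $w$ with $|w-\tilde H|\le\varepsilon e^{\theta x}$ on $[-a,\infty)$. Then $w\ge F-\varepsilon$ on $J$, and $\Delta w\ge-3\varepsilon e^{\theta x}$ on $[0,\infty)$.

On $[0,\infty)$, the polynomials
$$g_n=\Delta w+4\varepsilon\sum_{k\le n}(\theta x)^k/k!$$
increase with $n$ to a strictly positive limit. Once $n>\deg w$, they are positive outside a fixed compact set. By compactness, some $g_n$ is positive on all of $[0,\infty)$.

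By (9) and (10), $\Delta P_{N,\theta}\succeq0$ for $N>\theta a$, and $[\Delta P_{N,\theta}]_k\to(1-\varphi(\theta))\theta^k$ for each $k$. Put
$$h=p+w+\frac{5\varepsilon}{1-\varphi(\theta)}P_{N,\theta}+2\varepsilon.$$
For large $N$ we have $\Delta h-c\succeq g_n$, so $\Delta h>c$ on $[0,\infty)$. The leading coefficient of $h$ is also positive for large $N$.

Finally, $0\le P_{N,\theta}\le e^{\theta x}$ on $[-a,\infty)$. Hence $h>f$ on $J$ and $\mathbb Eh(Y)\le\mathbb E\,\mathrm{val}(Y)+C\varepsilon$, with $C$ independent of $\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## D Proof of Theorem 8.1

### D.1 Part (a)

Take an upper solution. Let $h$ be its polynomial at the loop head and $g$ its polynomial at the conditional. Substitute a number for $n$ in the representations of the slacks, and add them along the paths between these two labels. For every real $n\ge0$ we obtain the following, where $\succeq$ refers to the variable $x$:

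- (Q1) $h(n+1,x)\succeq\alpha x+\mathbb E\,g(n,x+r)$;
- (Q2) $g(n,x)\succeq h(n,x)$;
- (Q3) $g(n,y)\ge\beta+h(n,0)$ for $y\in J$.

***The top coefficient in $n$ is constant.*** Let $j=\max(1,\deg_nh,\deg_ng)$. Let $H(x)$ and $G(x)$ be the coefficients of $n^j$ in $h$ and $g$. Divide (Q1)–(Q3) by $n^j$ and let $n\to\infty$. This gives
$$H\succeq\mathbb E\,G(\cdot+r),\qquad G\succeq H,\qquad G(-a)\ge H(0).$$
So $\Delta G\succeq0$ and $G(-a)\ge\mathbb EG(r)$.

Condition (SM) rules out $r=-a$ almost surely, so $G$ cannot be strictly increasing on $[-a,\infty)$. By Lemma 5.1, $G$ equals a constant $\lambda$. The first two relations then give $H=\lambda$.

If $j\ge2$, then $\lambda\ne0$. The costs are nonnegative, so soundness gives $h\ge0$ for $n,x\ge0$. Hence $\lambda>0$ and $h(n,x)/n\to+\infty$.

***The linear case.*** If $j=1$, write $h=\lambda n+H_0(x)$ and $g=\lambda n+G_0(x)$. Conditions (Q1) and (Q2) give $\Delta G_0\succeq\alpha x-\lambda$.

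Now $\Delta(x^2/(2\mu))$ equals $x$ plus a constant, and $\Delta x=\mu$. So for a suitable real $t$, the polynomial $w=G_0-\alpha x^2/(2\mu)+tx$ satisfies $\Delta w\succeq0$. By Lemma 5.1 it is convex on $[-a,\infty)$. Jensen's inequality gives
$$\mathbb EG_0(r)-G_0(-\mu)\ge\alpha\,\mathrm{Var}(r)/(2\mu).$$
On the other hand, (Q3) at $y=-\mu$ and (Q1) at $x=0$ give
$$G_0(-\mu)\ge\beta+H_0(0)\ge\beta-\lambda+\mathbb EG_0(r).$$
The last two inequalities imply $\lambda\ge\lambda^*$.

***A matching solution.*** For $\lambda=\lambda^*+\varepsilon$ with $\varepsilon>0$, take
$$h=\lambda n+\alpha x+\frac{\alpha x^2}{2\mu},\qquad g=\lambda n+\frac{\alpha(x+\mu)^2}{2\mu}+\beta+\varepsilon.$$
Choose the polynomials at ticks and assignments so that their slacks vanish. Then (Q1) holds with equality, and the slack in (Q2) is a positive constant. The slack in (Q3) does not involve $n$ and is strictly positive on $J$, so (F1) applies. The exit slack is $h$, which has nonnegative coefficients in $n$ and $x$. This is an upper solution of slope $\lambda$.

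### D.2 Part (b)

Here $\mathbb Er^2=\mu^2+(1-\mu)^2/3$. So (SM) is equivalent to $4\mu^2-8\mu+1\ge0$, which holds for $\mu\le1/8$. By part (a), every upper solution has slope at least $1$.

To construct the PUCS, consider the walk loop with increment $r$ and costs $c=-1$, $f=0$. Its value is $0$ for $x<0$. For $x\ge0$, Wald's identity gives $\mathrm{val}(x)=-\mathbb E_xT\le-x/\mu$.

Proposition 7.1 with $Y=r$ gives a polynomial $G$ that is bounded below on $[-1,\infty)$, with $\Delta G>-1$ on $[0,\infty)$ and $G>0$ on $J$. Writing $r^\pm=\max(\pm r,0)$, it also satisfies
$$1-\mathbb EG(r)\ge1+\frac{\mathbb Er^+}\mu-\varepsilon=\frac{\mathbb Er^-}\mu-\varepsilon=\frac1{4\mu(1-\mu)}-\varepsilon.$$
Choose $\varepsilon$ so that the right side is at least $1/(4\mu)$. Define
$$g(n,x)=4\mu\big(n+G(x)\big)+C,\qquad h(n,x)=4\mu\big(n-1+\mathbb EG(x+r)\big)+C,$$
where $C$ is large enough that $h\ge0$ for $n,x\ge0$.

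Then (Q1) holds with equality. For $x\ge0$ we have $g-h=4\mu(\Delta G+1)\ge0$ pointwise. For $y\in J$,
$$g(n,y)-h(n,0)=4\mu\big(G(y)+1-\mathbb EG(r)\big)\ge1.$$
With zero slack at ticks and assignments, these polynomials form a PUCS of slope $4\mu$. ∎
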